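\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}

\renewcommand{\vec}{\bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}
\title{Detecting a change in the copula between known marginal breaks:
minimax bounds for a growing number of breaks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rohmer (2015) proposed a test for a change in the copula that allows a fixed
number of marginal breaks at known times. We ask how many such breaks can be
afforded. Consider $n$ independent vectors of fixed dimension, whose continuous
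margins are constant on known segments of lengths between $\ell$ and $2\ell$.
Suppose that the copula changes at a distance of order $\ell$ from the marginal
breaks and of order $n$ from the ends of the sample. Over all copulas, the
smallest detectable change in the uniform distance is then of order
$n^{-1/2}+\ell^{-3/4}$, up to logarithmic factors. In this setting the root-$n$
rate therefore survives about $n^{1/3}$ marginal breaks, and no more. The rate
requires two sources of information. Neither the segment containing the change
nor the collection of all other segments can improve on $\ell^{-1/2}$ on its own,
except by logarithmic factors. The same limit applies to any test that must allow
for one further marginal break at an unknown time.
\end{abstract}

\begin{keyword}
non-parametric tests \sep change-point detection \sep ranks \sep minimax lower bounds
\end{keyword}
\end{frontmatter}

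\section{Introduction}

Let $\vec X_1,\ldots,\vec X_n$ be independent random vectors of fixed dimension
$d\ge2$, with continuous marginal cumulative distribution functions (m.c.d.f.s).
Each of them has a unique copula \citep{Skl59}, and the hypothesis of interest is
\[
H_{0,c}:\quad \vec X_1,\ldots,\vec X_n\text{ have the same copula.}
\]
Let $0=m_0<m_1<\cdots<m_{p+1}=n$ be known times and put $\vec m=(m_1,\ldots,m_p)$.
We call the sets $\{m_{q-1}+1,\ldots,m_q\}$ \emph{segments}. The margins are only
required to satisfy
\[
H_{1,\vec m}:\quad\text{the m.c.d.f.s are constant on each segment,}
\]
so that the null hypothesis is $H_0^{\vec m}=H_{0,c}\cap H_{1,\vec m}$.

For $p=0$, tests based on sequential empirical copula processes were studied by
\citet{BucRup13} and \citet{BucKojRohSeg14}. The latter authors asked whether the
assumption of constant margins can be removed. \citet{Roh15} answered this for
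fixed $p$ by ranking the observations within segments, and showed that the null
limit of the process is unchanged. Later tests handle moving margins by filtering
the data through a dynamic model; see \citet{NasRemBah22} and \citet{HuaSon26}.
The tests of \citet{HuaSon26} have power against local alternatives of order
$n^{-1/2}$. These works do not treat a growing number of unrestricted marginal
breaks.

We determine how far $p$ can be increased when the copula changes at a typical
time, that is, well inside a segment and away from the ends of the sample.
Suppose that the segment lengths lie between $\ell$ and $2\ell$, measure the
change in the uniform distance, and impose no smoothness on the copulas. We prove
that the smallest detectable change $\rho^*$ satisfies
\[
c\,\{n^{-1/2}+(\ell\log n)^{-3/4}\}\le\rho^*\le K\,\{n^{-1/2}+\ell^{-3/4}\log n\}
\]
for all $\ell$ above a constant. In particular, the root-$n$ rate is attainable if
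$p\le n^{1/3}(\log n)^{-4/3}$, and unattainable if $p/(n^{1/3}\log n)\to\infty$.

The exponent $3/4$ is larger than one might expect. The segment containing the
change has at most $2\ell$ observations, so by itself it cannot reveal changes of
smaller order than $\ell^{-1/2}$. The other segments do no better, apart from a
logarithm, because ranks within a segment blur the copula at scale $\ell^{-1/2}$.
But the two sources miss different changes. The other segments measure the blurred
difference of the two copulas with error $n^{-1/2}$. In the segment containing the
change, both copulas are observed with the \emph{same} margins. This reveals any
oscillation of their difference that exceeds about $(x/\ell)^{1/2}$ over a
distance $x$. Taking $x=\ell^{-1/2}$ gives $\ell^{-3/4}$.

Several ingredients are classical. The exponent $3/4$ arises from the same
calculation in the representation of quantiles by \citet{Bah66}. One of our two
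statistics is a scan over boxes, of the kind studied by \citet{Wal10}. Oscillating
perturbations hidden by Gaussian noise underlie the deconvolution lower bounds of
\citet{CarHal88} and \citet{Fan91}. The limited value of many short samples has a
close analogue for binomial mixtures, where \citet{Vin19} obtain the rate
$(t\log N)^{-1/2}$ from $N$ samples of size $t$, for a range of $t$. What is new
here is the combination of the two sources of information, and an example showing
that it is optimal up to logarithms.

Section~2 describes the test. Section~3 gives the example and the lower bound.
Section~4 discusses an unknown marginal break, the process used by \citet{Roh15},
and the cases left open. The proofs are in the appendices.

\section{Break detection in the copula between two known break times}

Fix $\alpha\in(0,1/2)$ and $\eta\in(0,1/4)$, and write $\|\cdot\|$ for the uniform
norm. A test has level $\alpha$ under a hypothesis if it rejects with probability
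at most $\alpha$ under every law satisfying that hypothesis. For $1\le k<n$ and
$\rho>0$, consider the alternative
\[
H_A^{\vec m}(k,\rho):\quad
\begin{array}{l}
H_{1,\vec m}\text{ holds, }\vec X_1,\ldots,\vec X_k\text{ have copula }C_1,\\
\vec X_{k+1},\ldots,\vec X_n\text{ have copula }C_2,\text{ and }\|C_1-C_2\|\ge\rho.
\end{array}
\]
The test will not use $k$, $C_1$ or $C_2$. Put
\[
\Delta_k=\min_{0\le q\le p+1}|k-m_q|.
\]
If $\Delta_k\ge1$, the indices $k-\Delta_k+1,\ldots,k+\Delta_k$ lie in one segment,
which we call the \emph{host} of $k$.

\begin{condition}\label{cond}
Every segment has at least $\ell$ elements, and $t=\ip{\eta\ell/(4d+4)}\ge3$.
\end{condition}

The first statistic compares the two ends of the sample. A \emph{block} is a set
of $(d+1)t$ consecutive indices contained in one segment. Under
Condition~\ref{cond}, the first $\ip{\eta n}$ indices contain
\[
N=\left\lceil\frac{\eta n}{2(d+1)t}\right\rceil
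\]
disjoint blocks. Indeed, they meet at most $\eta n/\ell+1$ segments, and at most
$\eta\ell/4$ indices need be left over in each. Thus at most $3\eta n/8$ of these
$\ip{\eta n}\ge7\eta n/8$ indices are unused. In the same way, choose $N$ disjoint
blocks among the last $\ip{\eta n}$ indices.

Split each block into groups $J_0,\ldots,J_d$ of size $t$. For $i\in J_0$, rank the
$j$th coordinate of $\vec X_i$ against the group $J_j$:
\[
\hat U_{ij}=\frac1t\sum_{i'\in J_j}\mathbf 1(X_{i'j}\le X_{ij}),\qquad j=1,\ldots,d.
\]
Let $\Lambda$ be the c.d.f.\ of the density $(1-|x|)_+$, let $h=t^{-1/2}\log t$, and put
\[
Z(\vec u)=\frac1t\sum_{i\in J_0}\prod_{j=1}^d\Lambda\Big(\frac{u_j-\hat U_{ij}}{h}\Big),
\qquad\vec u\in\mathcal G=\{0,1/t,\ldots,1\}^d.
\]
Using a different reference group for each coordinate makes the mean of $Z$
exactly linear in the copula. Let $\bar Z^-$ and $\bar Z^+$ be the averages of $Z$
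over the first and the last $N$ blocks, and define
\[
T_1=\sqrt n\max_{\vec u\in\mathcal G}|\bar Z^-(\vec u)-\bar Z^+(\vec u)|.
\]

The second statistic looks inside the segments. A \emph{box} is a product of $d$
intervals. Let $N_k^-(B)$ and $N_k^+(B)$ count the observations in the box $B$ with
indices in $(k-\Delta_k,k]$ and in $(k,k+\Delta_k]$, respectively. With $0/0=0$, define
\[
T_2=\max_{k:\Delta_k\ge1}\ \sup_B\frac{|N_k^-(B)-N_k^+(B)|}{\{N_k^-(B)+N_k^+(B)\}^{1/2}},
\qquad\lambda_n=\{2\log(4n^{2d+1}/\alpha)\}^{1/2}.
\]
Both statistics depend only on ranks within segments. The following result is
proved in \ref{appA}.

\begin{prop}\label{upper}
There are constants $K_0$ and $K$, depending only on $d,\alpha,\eta$, such that the
following holds under Condition~\ref{cond}. The test that rejects when $T_1>K_0$ or
$T_2>\lambda_n$ has level $\alpha$ under $H_0^{\vec m}$. For every
$k\in[\eta n,(1-\eta)n]$ with $\Delta_k\ge1$, its power is at least $1-\alpha$ under
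every law in $H_A^{\vec m}(k,\rho)$, provided that
\begin{equation}\label{eq:upper}
\rho\ge K\left(\frac1{\sqrt n}+\frac{\log n}{\ell^{1/4}\Delta_k^{1/2}}\right).
\end{equation}
\end{prop}

\section{A lower bound when multiple break times in the m.c.d.f.s are known}

Let $\Phi$ and $\varphi$ be the standard normal c.d.f.\ and density. For $w,\nu>0$
and $0<\varepsilon\le1/4$, let $C_+$ and $C_-$ be the distributions on $[0,1]^d$
with densities
\begin{equation}\label{example}
1\pm\varepsilon\,e^{-x^2/(2w^2)}\sin(\nu x)\,(1-2u_2),\qquad x=\Phi^{-1}(u_1).
\end{equation}
The perturbation integrates to zero in $u_1$, since it is odd in $x$, and also in
$u_2$. Hence $C_\pm$ are copulas. Their densities extend continuously to $[0,1]^d$
and lie between $3/4$ and $5/4$. In particular their first partial derivatives are
continuous, so they satisfy the condition of \citet{Seg12} assumed by \citet{Roh15}.

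Give the first coordinate a normal margin. A shift of its mean by $\pi/\nu$
reverses the sign of the oscillation, and so nearly turns $C_+$ into $C_-$. If
$\nu$ is a large multiple of $(\ell\log n)^{1/2}$ and the oscillation is not too
concentrated, this hides the change in every segment that has its own margins.
The host cannot be treated in this way. To hide the change there, we confine the
oscillation to a narrow window and reduce its amplitude. Balancing these
requirements gives the next result, proved in \ref{appB}.

\begin{prop}\label{lower}
Let $n\ge3$, $\ell\ge1$ and $1\le k<n$. Suppose that every segment contained in
$\{k+1,\ldots,n\}$ has at most $2\ell$ elements. Let $m_q$ be the first of
$m_1,\ldots,m_{p+1}$ with $m_q\ge k$, and put $s=\max(m_q-k,1)$. For every
$\beta\in(0,1)$ there is $c>0$, depending only on $\beta$, such that any test of
level $\alpha$ under $H_0^{\vec m}$ has power at most $\alpha+\beta$ under some law
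in $H_A^{\vec m}(k,\rho)$, where
\begin{equation}\label{eq:lower}
\rho=c\left\{\frac1{\sqrt n}+\frac1{(\log n)^{3/4}}
\min\left(\frac1{\ell^{1/4}s^{1/2}},\frac1{\ell^{1/2}s^{1/4}}\right)\right\}.
\end{equation}
\end{prop}

The bound applies to tests that know $k$ and use more than ranks. In the laws used
to prove it, all margins are normal with unit variance, and only the mean of the
first coordinate moves. As usual for minimax bounds, the copulas depend on $n$.

To compare the two propositions, let
\[
\mathcal K=\{k:\ \eta n\le k\le(1-\eta)n,\ \Delta_k\ge\eta\ell\}.
\]
When all segments have at least $\ell$ elements, $\mathcal K$ contains a proportion
at least $1-4\eta-2/\ell$ of all times. Let $\rho^*$ be the infimum of the $\rho$
for which some test of level $\alpha$ under $H_0^{\vec m}$ has power at least
$1-\alpha$ under every law in $\bigcup_{k\in\mathcal K}H_A^{\vec m}(k,\rho)$.

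\begin{cor}\label{main}
There are positive constants $c,K,\ell_0$, depending only on $d,\alpha,\eta$, such
that if $\ell\ge\ell_0$ and all segment lengths lie between $\ell$ and $2\ell$, then
\[
c\,\{n^{-1/2}+(\ell\log n)^{-3/4}\}\le\rho^*\le K\,\{n^{-1/2}+\ell^{-3/4}\log n\}.
\]
Along a sequence of such designs, $\rho^*$ is of exact order $n^{-1/2}$ if
$p=O\{n^{1/3}(\log n)^{-4/3}\}$, and $\sqrt n\rho^*\to\infty$ if
$p/(n^{1/3}\log n)\to\infty$.
\end{cor}

\begin{proof}
For large $\ell_0$, Condition~\ref{cond} holds and $\mathcal K$ is not empty. Use
$\Delta_k\ge\eta\ell$ in \eqref{eq:upper}. Use $s\le2\ell$ in \eqref{eq:lower}, with
$\beta<1-2\alpha$. The last assertion follows from $n/(2\ell)\le p+1\le n/\ell$.
\end{proof}

The bounds also agree when the host is longer than the other segments. Suppose
that Condition~\ref{cond} holds, that the other segments have at most $2\ell$
elements, and that the host has length of order $\Delta_k\ge\ell$. For
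$k\in[\eta n,(1-\eta)n]$, the detection rate is then
$n^{-1/2}+\ell^{-1/4}\Delta_k^{-1/2}$, up to logarithmic factors. Thus the short
segments improve the accuracy $\Delta_k^{-1/2}$ of the host by a factor of about
$\ell^{1/4}$, until the limit $n^{-1/2}$ is reached.

\section{Discussions}

\subsection{Case of one unknown marginal break}

\citet[Section~5.3]{Roh15} suggests estimating an unknown break time, or
aggregating over its possible values. A test that is valid for every position of
such a break must in particular allow a break at $k$. This removes the gain found
above, even when the margins do not actually break at $k$.

\begin{prop}\label{unknown}
Let $n\ge3$, $\ell\ge1$ and $\Delta_k\ge1$, and suppose that all segments have at
most $2\ell$ elements. Let $\vec m'$ be obtained by adding $k$ to $\vec m$. For every
$\beta\in(0,1)$ there is $c>0$, depending only on $\beta$, such that any test of
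level $\alpha$ under $H_0^{\vec m'}$ has power at most $\alpha+\beta$ under some law
in $H_A^{\vec m}(k,c(\ell\log n)^{-1/2})$.
\end{prop}

In the setting of Corollary~\ref{main} with $p\ge n^{1/3}$, one break at an unknown
time therefore costs a factor of at least $\ell^{1/4}$, up to logarithms.

Proposition~\ref{unknown} also covers every test of $H_0^{\vec m}$ that ignores the
host, since such a test has the same level under $H_0^{\vec m'}$. A test that uses
only the host cannot improve on the order $\ell^{-1/2}$ either, by the first term of
\eqref{eq:lower} applied to the host alone. Both parts of the sample are needed.

\subsection{The sequential empirical copula process}

Cut $\{i,\ldots,i'\}$ into pieces at the marginal breaks. Let $C_{i:i',\vec m}$ be
the average of the empirical copulas of the pieces, weighted by their lengths. The
process of \citet[Section~3]{Roh15} is
\[
\D_{n,\vec m}(i/n,\vec u)=\sqrt n\,\frac in\Big(1-\frac in\Big)
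\{C_{1:i,\vec m}(\vec u)-C_{i+1:n,\vec m}(\vec u)\},\qquad1\le i<n.
\]
It gives the host a weight of order $1/p$, which is too small to exploit the
information there.

\begin{prop}\label{blind}
Let $n\ge3$, $\ell\ge1$ and $\Delta_k\ge1$, and suppose that all segments have at
most $2\ell$ elements. There are copulas $C_1,C_2$ of the form \eqref{example}, with
$\|C_1-C_2\|\ge c(\ell\log n)^{-1/2}$, for which the following holds under
$H_{1,\vec m}$. The process $\D_{n,\vec m}$ under the constant copula $C_1$, and its
counterpart $\D'_{n,\vec m}$ under a change from $C_1$ to $C_2$ at $k$, can be
coupled so that
\[
\Pr\Big\{\|\D_{n,\vec m}-\D'_{n,\vec m}\|>K\sqrt{\ell\log n/n}\Big\}\le K/n.
\]
Here $c>0$ is absolute and $K$ depends only on $d$.
\end{prop}

For example, let the segment lengths lie between $\ell$ and $2\ell$, with $\ell$ of
order $n^{\theta}$ for some $0<\theta<1$, and let $k\in\mathcal K$. The change in
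Proposition~\ref{blind} then has an asymptotically negligible effect on the
process. For large $n$, the test of Section~2 detects it with probability at least
$1-\alpha$.

\subsection{Cases left open}

The logarithmic factors in Corollary~\ref{main} do not match. For a change close to
a marginal break, with $\Delta_k$ much smaller than $\ell$, the bounds
\eqref{eq:upper} and \eqref{eq:lower} differ by a power of $\ell/\Delta_k$. We have
not determined the rate throughout that range. Proposition~\ref{upper} also holds
when the change is measured in a Cram\'er--von Mises distance, which is at most the
uniform distance, but we do not claim optimality for that distance. Serial
dependence is not covered. Finally, the constants have not been optimized and no
simulations were carried out.

\appendix

\section{Proof of Proposition~\ref{upper}}\label{appA}

Let $\vec U_i$ be the vector of marginal probability integral transforms of
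$\vec X_i$. Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and
$\lesssim$ for an inequality up to a factor depending only on $d$. We use three
standard facts.
\begin{enumerate}
\item[(F1)] If $G$ is the empirical c.d.f.\ of $r$ i.i.d.\ vectors with c.d.f.\ $F$ on
$\R^d$, then $\E\|G-F\|\lesssim r^{-1/2}$ \citep{Kie61}. In dimension one,
$\Pr(\|G-F\|>x)\le2e^{-2rx^2}$ \citep{Mas90}, and hence $\E\|G-F\|^2\le1/r$.
\item[(F2)] The average of $r$ independent centred variables, bounded by $2$ and with
variances at most $\sigma^2$, has $L^q$ norm $\lesssim\sigma\sqrt{q/r}+q/r$ for
all $q\ge1$.
\item[(F3)] Suppose that, for each of $M\ge2$ indices $u$, the variables
$\xi_1(u),\ldots,\xi_N(u)$ are independent and centred, with
$\|\xi_i(u)\|_q\le bq$ for all $q\ge1$. Then
\[
\E\max_u\Big|\frac1N\sum_{i=1}^N\xi_i(u)\Big|
\lesssim b\Big(\sqrt{\frac{\log M}{N}}+\frac{\log M}{N}\Big).
\]
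\end{enumerate}
Facts (F2) and (F3) follow by integrating Bernstein's inequalities
\citep[Section~2.8]{Ver18}, with a union bound for (F3). Note that $h\ge t^{-1/2}$,
because $t\ge3$.

\begin{lemma}\label{blocks}
Let $\bar Z$ be the average of $Z$ over $N$ disjoint blocks whose observations all
have copula $C$.
\begin{enumerate}
\item[(i)] For each $\vec u\in\mathcal G$ there is a random vector $\vec Y$ in
$[0,1]^d$, whose law depends neither on $C$ nor on the margins, such that
$\E\bar Z(\vec u)=\E C(\vec Y)$ and $\E|Y_j-u_j|\le2h$ for all $j$.
\item[(ii)] $\E\max_{\vec u\in\mathcal G}|\bar Z(\vec u)-\E\bar Z(\vec u)|\lesssim(Nt)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one block. Let $G_j$ be the empirical c.d.f.\ of $(U_{ij})_{i\in J_j}$, and put
\[
W_j(x)=G_j(x)-x,\qquad\vec W(\vec x)=(W_1(x_1),\ldots,W_d(x_d)),\qquad
\omega=\sum_{j=1}^d\|W_j\|,
\]
where all arguments lie in $[0,1]$. The margins are constant on the block, so
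$\hat{\vec U}_i=\vec U_i+\vec W(\vec U_i)$ almost surely. The groups are disjoint, so
$G_1,\ldots,G_d$ are independent of each other and of $(\vec U_i)_{i\in J_0}$. Their
joint law does not depend on $C$. Let $\vec V$ have independent coordinates with
c.d.f.\ $\Lambda$, independently of the data, and put
\[
f(\vec x)=\prod_{j=1}^d\Lambda\Big(\frac{u_j-x_j}{h}\Big)=\Pr(\vec x\le\vec u-h\vec V).
\]

(i) Define $Y_j=\sup\{x\in[0,1]:G_j(x)\le u_j-hV_j\}$, with $\sup\emptyset=0$. For
$i\in J_0$, the events $\{\hat{\vec U}_i\le\vec u-h\vec V\}$ and
$\{\vec U_i\le\vec Y\}$ agree up to a null set. Hence $\E Z(\vec u)=\E C(\vec Y)$.
Moreover $|Y_j-u_j|\le h+\|W_j\|$, and $\E\|W_j\|\le t^{-1/2}\le h$ by (F1).

(ii) Put $g(\vec x)=f(\vec x+\vec W(\vec x))-f(\vec x)$. Then
\begin{equation}\label{decomp}
Z(\vec u)=\frac1t\sum_{i\in J_0}f(\vec U_i)+\int\nabla f\cdot\vec W\dd C+R_1+R_2,
\end{equation}
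where
\[
R_1=\frac1t\sum_{i\in J_0}g(\vec U_i)-\int g\dd C,\qquad
R_2=\int(g-\nabla f\cdot\vec W)\dd C.
\]

Average \eqref{decomp} over the blocks. The first term becomes an average, over
$\vec V$, of values of the empirical c.d.f.\ of $Nt$ i.i.d.\ vectors. By (F1), its
largest deviation from its mean has expectation $\lesssim(Nt)^{-1/2}$.

The second term is centred and linear in $\vec W$. Since $C$ has uniform margins,
\begin{equation}\label{grad}
\int|\partial_jf|\dd C\le\int_0^1\frac1h\Lambda'\Big(\frac{u_j-x}{h}\Big)\dd x\le1.
\end{equation}
Its average is therefore bounded, for all $\vec u$, by $\sum_j\|\bar W_j\|$, where
$\bar W_j$ is the centred empirical c.d.f.\ of $Nt$ independent uniform variables.
This sum has expectation at most $d(Nt)^{-1/2}$.

It remains to treat $R_1$ and $R_2$. Both $g$ and $\nabla f$ vanish outside the set
\[
S=\{\vec x:|x_j-u_j|\le h+\omega\text{ for some }j\},
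\]
whose $C$-measure is at most $2d(h+\omega)$. Also $|g|\le1$. Each first derivative
of $f$ is Lipschitz in each coordinate with constant $h^{-2}$, so
$|g-\nabla f\cdot\vec W|\le\omega^2/(2h^2)$. If $\omega\le h$, this gives
$|R_2|\le2d\omega^2/h$. If $\omega>h$, then \eqref{grad} gives
$|R_2|\le4d\omega+\omega\le(4d+1)\omega^2/h$. By (F1),
$\|\omega\|_q\lesssim\sqrt{q/t}$ for $q\ge1$. Hence
\[
\|R_2\|_q\lesssim\frac{q}{th}=\frac{q}{\sqrt t\log t}.
\]
Next apply (F2) conditionally on $\vec W$, with $\sigma^2=2d(h+\omega)$. Since
$\|h+\omega\|_q\lesssim h\sqrt q$ and $\sqrt h\lesssim1/\log t$,
\[
\|R_1\|_q\lesssim\sqrt{\frac qt}\,\|h+\omega\|_q^{1/2}+\frac qt
\lesssim q\sqrt{\frac ht}\lesssim\frac{q}{\sqrt t\log t}.
\]
Finally apply (F3) to the centred remainders of the $N$ blocks, with $M=(t+1)^d$
and $b\lesssim1/(\sqrt t\log t)$. Their contribution is
$\lesssim b\log t/\sqrt N\lesssim(Nt)^{-1/2}$.
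\end{proof}

\begin{proof}[Proof of Proposition~\ref{upper}]
Under the null and under the alternatives considered, the copula is constant on the
first $\ip{\eta n}$ indices, and also on the last $\ip{\eta n}$. We have
$Nt\ge\eta n/(2d+2)$. By Lemma~\ref{blocks}(ii) and Markov's inequality, there is
$K_0=K_0(d,\alpha,\eta)$ such that, in both cases,
\begin{equation}\label{noise}
\Pr\Big\{\sqrt n\max_{\mathcal G}\big|\bar Z^--\bar Z^+-\E(\bar Z^--\bar Z^+)\big|>K_0\Big\}
\le\alpha/2.
\end{equation}

\emph{Level.} Under $H_0^{\vec m}$, Lemma~\ref{blocks}(i) gives
$\E\bar Z^-=\E\bar Z^+$, so $\Pr(T_1>K_0)\le\alpha/2$. Fix $k$ with $\Delta_k\ge1$.
The $2\Delta_k$ observations around $k$ are i.i.d. Condition on the unordered pairs
$\{\vec X_{k+1-i},\vec X_{k+i}\}$, $1\le i\le\Delta_k$. For each box, $N_k^-+N_k^+$ is
then fixed, and $N_k^--N_k^+$ is a sum of at most $N_k^-+N_k^+$ independent
symmetric signs. By Hoeffding's inequality, the ratio defining $T_2$ exceeds
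$\lambda_n$ with probability at most $2e^{-\lambda_n^2/2}$. Boxes cut out at most
$n^{2d}$ non-empty subsets of these observations, and there are fewer than $n$
values of $k$. Therefore
\[
\Pr(T_2>\lambda_n)\le2n^{2d+1}e^{-\lambda_n^2/2}=\alpha/2.
\]

\emph{Power.} Regard $C_1$ and $C_2$ also as measures, and put
$\gamma=(\lambda_n+1)\{2/(\alpha\Delta_k)\}^{1/2}$. There are two cases.

Suppose first that some box $B\subset[0,1]^d$ satisfies
\begin{equation}\label{box}
|C_1(B)-C_2(B)|>\gamma\{C_1(B)+C_2(B)\}^{1/2}.
\end{equation}
The margins are constant on the host, so the events $\vec U_i\in B$ correspond there
to one box in the scale of the observations. Let $N^\pm$ be its counts and put
$\sigma^2=\Delta_k\{C_1(B)+C_2(B)\}>0$. Then $\E(N^-+N^+)=\sigma^2$, the variance of
$N^--N^+$ is at most $\sigma^2$, and
$|\E(N^--N^+)|>(\lambda_n+1)\sigma\sqrt{2/\alpha}$. By the inequalities of Markov and
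Chebyshev, with probability at least $1-\alpha$,
\[
N^-+N^+\le2\sigma^2/\alpha\qquad\text{and}\qquad|N^--N^+|>\lambda_n\sigma\sqrt{2/\alpha}.
\]
On this event $T_2>\lambda_n$.

Suppose now that no box satisfies \eqref{box}, and let $D=C_1-C_2$. If $\vec u$ and
$\vec u'$ differ only in coordinate $j$, then
$|D(\vec u)-D(\vec u')|=|C_1(B)-C_2(B)|$ for a box $B$ of mass at most $|u_j-u'_j|$
under each copula. Changing one coordinate at a time gives
\[
|D(\vec u)-D(\vec u')|\le\gamma\sum_{j=1}^d\sqrt{2|u_j-u'_j|},
\qquad\vec u,\vec u'\in[0,1]^d.
\]
Choose $\vec u^*$ with $|D(\vec u^*)|\ge\rho$, and $\vec u\in\mathcal G$ within
$1/t\le h$ of $\vec u^*$ in every coordinate. The corresponding vector $\vec Y$ of
Lemma~\ref{blocks}(i) satisfies $\E|Y_j-u_j^*|\le3h$. By Jensen's inequality,
\[
|\E\bar Z^-(\vec u)-\E\bar Z^+(\vec u)|=|\E D(\vec Y)|\ge\rho-d\gamma\sqrt{6h}.
\]
Now $h\le t^{-1/2}\log n$ and $t\ge\eta\ell/(8d+8)$. Hence $d\gamma\sqrt{6h}$ is at
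most $\ell^{-1/4}\Delta_k^{-1/2}\log n$ times a constant depending only on
$d,\alpha,\eta$. If $K$ in \eqref{eq:upper} is large enough, then
$\rho-d\gamma\sqrt{6h}>2K_0/\sqrt n$. By \eqref{noise}, $T_1>K_0$ with probability at
least $1-\alpha/2$.
\end{proof}

\section{Proof of Propositions~\ref{lower}, \ref{unknown} and~\ref{blind}}\label{appB}

Write $\TV$, $\KL$ and $\chi^2$ for the total variation distance and the
Kullback--Leibler and chi-square divergences. We use $\TV\le\sqrt{\KL/2}$ and
$\KL\le\chi^2$. We also use the following observation. Let $P_0$ be a countable
mixture of null laws and $P_1$ a countable mixture of alternatives, with
$\TV(P_0,P_1)\le\beta$. Then a test of level $\alpha$ has power at most
$\alpha+\beta$ under $P_1$, and hence under one of its components.

Put $L=\log n\ge1$ and $\psi(x)=e^{-x^2/2}$. Let $A\ge6$ be a constant. The
parameters in \eqref{example} will always satisfy
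\begin{equation}\label{param}
\nu=A\sqrt{\ell L},\qquad w\ge y:=\sqrt{L/\ell},\qquad0<\varepsilon\le\min(1/4,\sqrt w).
\end{equation}
Coordinates $3,\ldots,d$ are independent of the others and have the same law
throughout, so we omit them from the calculations. We keep the second coordinate on
the uniform scale; applying $\Phi^{-1}$ makes it normal without changing any
divergence. If the first coordinate is $N(\mu,1)$ and the copula is $C_\pm$, the
first two coordinates have density $f_\pm(x-\mu,v)$, where
\[
f_\pm(x,v)=\varphi(x)\{1\pm\varepsilon\psi(x/w)\sin(\nu x)(1-2v)\},
\qquad(x,v)\in\R\times[0,1].
\]
Let $\Pi$ denote the independence copula.

\begin{lemma}\label{size}
Under \eqref{param}, $\|C_+-C_-\|\ge\varepsilon/(11\nu)$ and $\|C_\pm-\Pi\|\le1/\nu$.
\end{lemma}

\begin{proof}
Let $\tau=(1+w^{-2})^{-1/2}$ and $\psi_\tau(x)=\psi(x/\tau)$. Then
\[
C_\pm(\vec u)-\Pi(\vec u)=\pm\varepsilon\varphi(0)\,u_2(1-u_2)\Big(\prod_{j\ge3}u_j\Big)
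\int_{-\infty}^{\Phi^{-1}(u_1)}\psi_\tau(x)\sin(\nu x)\dd x.
\]
One integration by parts bounds the integral by $3/\nu$ in absolute value, which
gives the second claim. Two integrations by parts give
\[
\int_0^\infty\psi_\tau(x)\sin(\nu x)\dd x
=\frac1\nu-\frac1{\nu^2}\int_0^\infty\psi_\tau''(x)\sin(\nu x)\dd x
\ge\frac1\nu-\frac2{\nu^2\tau}\ge\frac1{2\nu},
\]
because $\nu\tau\ge\min(\nu,\nu w)/\sqrt2\ge A/\sqrt2\ge4$. At
$\vec u=(1/2,1/2,1,\ldots,1)$ we obtain
$|C_+(\vec u)-C_-(\vec u)|\ge\varepsilon\varphi(0)/(4\nu)\ge\varepsilon/(11\nu)$.
\end{proof}

Put $\mu_j=j\pi/\nu$ for integer $j$. Let $Q_+$ and $Q_-$ be the probability
distributions on $\{\mu_j:j\text{ even}\}$ and on $\{\mu_j:j\text{ odd}\}$,
respectively, with weights proportional to $\varphi(\mu_j)$.

\begin{lemma}\label{hide}
Assume \eqref{param} and let $1\le r\le2\ell$. Draw $\mu$ from $Q_\pm$, and then draw
$r$ independent observations with density $f_\pm(x-\mu,v)$. Let $P_\pm^{(r)}$ be the
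law of these observations. Then $\TV(P_+^{(r)},P_-^{(r)})\le8n^{3-A}$.
\end{lemma}

\begin{proof}
For complex $\mu$, define
\[
g_\mu(x,v)=\varphi(x-\mu)\{1+\varepsilon\psi((x-\mu)/w)\sin(\nu x)(1-2v)\}.
\]
The sine is not shifted in this family. For real $\mu$, the function $g_\mu$ is a
probability density. Moreover $g_{\mu_j}(x,v)$ equals $f_+(x-\mu_j,v)$ for even $j$,
and $f_-(x-\mu_j,v)$ for odd $j$. The two laws are thus mixtures of one analytic
family over two lattices.

We first show that, for real $\mu$,
\begin{equation}\label{strip}
\iint|g_{\mu\pm\mathrm iy}(x,v)|\dd x\dd v\le e^{y^2}.
\end{equation}
Put $\xi=(x-\mu)/w$ and $\zeta=\varepsilon\psi(\xi\mp\mathrm iy/w)\sin(\nu x)(1-2v)$. Then
\[
|g_{\mu\pm\mathrm iy}(x,v)|=e^{y^2/2}\varphi(x-\mu)|1+\zeta|.
\]
As $y\le w$, we have $|\zeta|\le\varepsilon\sqrt e<1/2$, and therefore
$|1+\zeta|\le1+\operatorname{Re}\zeta+(\operatorname{Im}\zeta)^2$. The term
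$\operatorname{Re}\zeta$ integrates to zero in $v$. Also
$|\operatorname{Im}\zeta|\le\varepsilon\sqrt e\,(y/w)|\xi|e^{-\xi^2/2}|1-2v|$, so
\[
\iint\varphi(x-\mu)(\operatorname{Im}\zeta)^2\dd x\dd v
\le\frac{e\,\varphi(0)\sqrt\pi}{6}\,\frac{\varepsilon^2y^2}{w}\le\frac{y^2}2.
\]
The integral in \eqref{strip} is thus at most $e^{y^2/2}(1+y^2/2)\le e^{y^2}$.

For data $\vec z=(x_i,v_i)_{i\le r}$, put
\[
\Psi_{\vec z}(\mu)=\varphi(\mu)\prod_{i=1}^rg_\mu(x_i,v_i),\qquad
a_b(\vec z)=\int_\R\Psi_{\vec z}(\mu)e^{-\mathrm ib\nu\mu}\dd\mu,\quad b\in\mathbb Z.
\]
The function $\Psi_{\vec z}$ is entire and has Gaussian decay on every horizontal
strip. Poisson's summation formula gives
\begin{equation}\label{poisson}
\frac{2\pi}\nu\sum_{j\text{ even}}\Psi_{\vec z}(\mu_j)=\sum_ba_b(\vec z),\qquad
\frac{2\pi}\nu\sum_{j\text{ odd}}\Psi_{\vec z}(\mu_j)=\sum_b(-1)^ba_b(\vec z).
\end{equation}
The left-hand sides are positive multiples of the densities of $P_+^{(r)}$ and
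$P_-^{(r)}$, and $a_0$ is a probability density. For $b\ne0$, move the line of
integration in $a_b$ to $\operatorname{Im}\mu=-y\operatorname{sign}b$. By
\eqref{strip} and Fubini's theorem,
\[
\int|a_b(\vec z)|\dd\vec z\le\exp\{-|b|\nu y+(r+1/2)y^2\}\le n^{3-A|b|},
\]
since $\nu y=AL$ and $(2\ell+1/2)y^2\le3L$. Each function in \eqref{poisson} is
therefore within $4n^{3-A}$ of $a_0$ in $L^1$. Normalizing it to have integral one at
most doubles this bound. The two densities are then within $16n^{3-A}$ of each other
in $L^1$, which is the claim.
\end{proof}

The three proofs use the following pair of mixtures. Call a segment \emph{late} if it
is contained in $\{k+1,\ldots,n\}$. On every segment that is not late, let the first
coordinate have mean zero.
\begin{itemize}
\item Under $P_0$, the copula is $C_+$ throughout. The means on the late segments are
drawn independently from $Q_+$.
\item Under $P_1$, the copula is $C_+$ up to time $k$ and $C_-$ afterwards. The means
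on the late segments are drawn independently from $Q_-$.
\end{itemize}
Thus $P_0$ is a mixture of laws in $H_0^{\vec m}$. By Lemma~\ref{size}, $P_1$ is a
mixture of laws in $H_A^{\vec m}(k,\varepsilon/(11\nu))$. Different segments are
independent under both mixtures. By Lemma~\ref{hide}, the laws of the observations
in all late segments together differ in total variation by at most
\begin{equation}\label{late}
8n^{4-A}\le8\cdot3^{4-A}.
\end{equation}
The only other observations whose law differs are those of the host after time $k$,
if there are any.

\begin{proof}[Proof of Proposition~\ref{lower}]
Choose $A\ge6$ such that $8\cdot3^{4-A}\le\beta/2$. Put
\[
a=\beta/4,\qquad w=\sqrt{L/\min(s,\ell)},\qquad\varepsilon=a/\sqrt{sw}.
\]
Then $w\ge y$, $sw\ge1$ and $sw^2\ge1$, so \eqref{param} holds. At most $s$
observations of the host have density $f_+$ under $P_0$ and $f_-$ under $P_1$. Since
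$f_+\ge3\varphi/4$,
\[
\chi^2(f_-,f_+)\le\frac{16\varepsilon^2}3\int\varphi(x)\psi(x/w)^2\dd x
\int_0^1(1-2v)^2\dd v\le2\varepsilon^2w.
\]
These observations contribute at most $(s\varepsilon^2w)^{1/2}=a$ to the total
variation distance. Together with \eqref{late}, this gives $\TV(P_0,P_1)\le\beta$.
The size of the change is at least
\[
\frac\varepsilon{11\nu}=\frac a{11A}\,\frac{\min(s,\ell)^{1/4}}{L^{3/4}s^{1/2}\ell^{1/2}},
\]
which is a constant multiple of the second term in \eqref{eq:lower}.

For the first term, take constant margins and $C_1=\Pi$, and let $C_2$ have density
$1+an^{-1/2}(1-2u_1)(1-2u_2)$. Then $\|C_1-C_2\|=a/(16\sqrt n)$. The
Kullback--Leibler divergence of this sample from the sample with no change is at
most $a^2/9$, so their total variation distance is at most $a\le\beta$. Of the two
examples, use the one with the larger change. That change is at least half the sum
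of the two, which proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{unknown}]
Take $w=\sqrt L$ and $\varepsilon=1/4$. These satisfy \eqref{param}, and
Lemma~\ref{size} gives $\|C_+-C_-\|\ge(44A)^{-1}(\ell L)^{-1/2}$. Modify $P_0$ by
giving the first coordinate mean $\delta=\pi/\nu$ on the part of the host after $k$.
The resulting law $P_0'$ is a mixture of laws in $H_0^{\vec m'}$. On that part, the
density of one observation is $f_-$ under $P_1$, and under $P_0'$ it is
\[
f_+(x-\delta,v)=\varphi(x-\delta)\{1-\varepsilon\psi((x-\delta)/w)\sin(\nu x)(1-2v)\}.
\]
The Kullback--Leibler divergence between the first margins is $\delta^2/2$. Given
$x$, the two conditional densities of $v$ are at least $3/4$ and differ by at most
$\varepsilon\delta/w\le\delta/4$. By the chain rule, the divergence per observation
is at most $\delta^2$. There are at most $2\ell$ such observations, so
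\[
\TV(P_0',P_1)\le\delta\sqrt\ell+8\cdot3^{4-A}\le\pi/A+8\cdot3^{4-A}.
\]
This is at most $\beta$ when $A$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{blind}]
Take $A=6$, $w=\sqrt L$, $\varepsilon=1/4$, $C_1=C_+$ and $C_2=C_-$. Lemma~\ref{size}
gives the stated separation. Under $H_{1,\vec m}$, the law of the process does not
depend on the margins, so we may generate the two samples from $P_0$ and $P_1$. By
\eqref{late}, they can be coupled to agree outside the host with probability at least
$1-8n^{-2}$.

Let $I$ be an interval of indices in the host. In either sample, let $G_I$ be the
empirical c.d.f.\ of $(\vec U_i)_{i\in I}$. By Lemma~\ref{size}, its mean is within
$1/\nu\le\ell^{-1/2}$ of $\Pi$. Apply Hoeffding's inequality at the points of
$\{0,1/n,\ldots,1\}^d$, with a union bound over these points and over the at most
$n^2$ intervals. Between grid points, use monotonicity. Since $|I|\le2\ell$, we find
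that with probability at least $1-1/n$,
\[
\max_I|I|\,\|G_I-\Pi\|\lesssim\sqrt{\ell L}.
\]
The pseudo-observations of $I$ are within $\|G_I-\Pi\|$ of the $\vec U_i$ in every
coordinate. Hence the empirical copula $C_I$ of $I$ satisfies
$\|C_I-\Pi\|\le(d+1)\|G_I-\Pi\|$. If $C_I'$ denotes the empirical copula in the other
sample, it follows that $\max_I|I|\,\|C_I-C_I'\|\lesssim\sqrt{\ell L}$ with
probability at least $1-2/n$.

For each $i$, cut the sample at $i$ and at the marginal breaks. Then
$\D_{n,\vec m}(i/n,\cdot)$ is a linear combination of the functions $|I|C_I$ over the
resulting pieces $I$, with non-random coefficients of absolute value at most
$n^{-1/2}$. At most two pieces lie in the host. When the samples agree outside the
host, all other terms cancel in $\D_{n,\vec m}-\D'_{n,\vec m}$. Thus
$\|\D_{n,\vec m}-\D'_{n,\vec m}\|\lesssim\sqrt{\ell L/n}$ with probability at least
$1-2/n-8/n^2$.
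\end{proof}

\end{document}
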